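\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\net}{\mathrm{net}}

\title{\bf A Short Proof of the Convergence Rate in the Poisson-Process Topic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Poisson-process topic model, a document is a cloud of word embeddings whose intensity mixes $K$ unknown densities. Austern, Guo, Ke and Liu estimate these densities by binning, spectral topic modeling and kernel smoothing. Their main theorem is a sup-norm rate for this estimator, and its proof imports a long entry-wise analysis of singular vectors.

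We give a short, self-contained proof for the same estimator under the same assumptions. Revealing the words one at a time turns the noise into an explicit martingale. Substituting the eigenvector equation into itself a bounded number of times then gives the entry-wise bound. No decoupling, leave-one-out argument or eigenvector perturbation theorem is needed. The proof also allows anchor regions that contain no bin, and it yields a faster rate for every smoothness index $\beta>1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A topic model describes each document of a corpus as a mixture of a few shared distributions. Classically these are distributions on a finite vocabulary. When a language model has replaced each word by a vector, it is natural to use densities instead. Let $\cA_1,\ldots,\cA_K$ be probability densities on $\cZ=[0,1]^d$, and let $w_1,\ldots,w_n\in\mathbb{R}^K$ be probability vectors. In the \emph{Poisson-Process Topic Model (PPTM)} of Austern, Guo, Ke and Liu \cite{AGKL}, the $n$ documents are independent, and the points $z_{i1},\ldots,z_{iN_i}$ of document $i$ form a Poisson process with intensity $N\Omega_i$, where $\Omega_i=\sum_k w_i(k)\cA_k$. Equivalently,
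\begin{equation}\label{model}
N_i\sim\mathrm{Poisson}(N),\qquad z_{i1},\ldots,z_{iN_i}\mid N_i\ \overset{iid}{\sim}\ \Omega_i .
\end{equation}

The estimator of \cite{AGKL}, called TRACE, cuts $\cZ$ into $M$ cubes, applies the spectral algorithm Topic-SCORE \cite{KW-svd,KW-entry} to the counts, and smooths the output. For $\beta$-H\"older densities, the main theorem \cite[Theorem 4.1]{AGKL} bounds the sup-norm error away from the boundary by
\begin{equation}\label{old-rate}
C\Bigl(\frac{\log n}{Nn}\Bigr)^{\theta_d^*(\beta)},\qquad\text{where}\quad
\theta_d^*(\beta)=\begin{cases}
\frac{\beta}{2\beta+d}, & 0<\beta<1,\\[2pt]
\frac{1}{2+d}, & 1\le\beta<d+1,\\[2pt]
\frac{2\beta}{(4+d)\beta+d(d+1)}, & \beta\ge d+1.
\end{cases}
\end{equation}
The hard part is to control every entry of the empirical singular vectors. Since $N$ ranges from $\log^3 n$ to any power of $n$, the number of cubes can be much larger than $N$ or much larger than $n$.

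\subsection{Our Results and Contributions}

We prove \eqref{old-rate} for all $\beta$ and for this whole range of $N$. The only non-elementary input is Freedman's martingale inequality for matrices. Write $\eta=\sqrt{M\log n/(Nn)}$, and let $B\in\mathbb{R}^{M\times K}$ contain the averages of the densities over the cubes. After rescaling, each leading singular vector satisfies an exact equation $u=Bb+Hu$, where $b$ is bounded and $H$ is a noise matrix. There are three steps.
\begin{enumerate}
\item The noise is a martingale in the individual words. One variance calculation gives $\|H\|=O(\eta)$ in spectral norm and $\|HB\|_\infty=O(\eta)$ in row-sum norm. Also $\|H\|_\infty=O(1)$, because counts are nonnegative.
\item Substituting the equation into itself gives
\[
u-Bb=(I+H+\cdots+H^{L-2})\,HBb+H^Lu .
\]
For bounded $L$, the first term has entries $O(\eta)$, and the second has Euclidean norm $O(\eta^L\sqrt M)$. In a nonparametric problem, $\eta$ is a fixed negative power of $M$. Hence a bounded $L$ makes the second term $O(\eta)$ as well.
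\item Topic-SCORE recovers $B$ from $BR$ for \emph{any} invertible $R$ with a positive first column. So we never compare $u$ with a population eigenvector.
\end{enumerate}

The argument gives two things beyond \eqref{old-rate}. First, a shorter treatment of the bias improves the exponent to $2\beta/((4+d)\beta+d)$ for all $\beta>1$. Second, we do not need a cube that lies inside an anchor region. The original proof uses such a cube, although the assumptions do not guarantee one (Remark 2). For completeness, we also include a brief proof of the minimax lower bound of \cite{AGKL}.

\subsection{Comparison with Existing Studies}\label{subsec:lit}

The only earlier proof of \eqref{old-rate} that we know is the one in \cite{AGKL}. It verifies the hypotheses of a theorem of Ke and J.~Wang \cite{KW-entry}. That theorem is proved in about 25 pages of appendices, using a row-wise perturbation bound for eigenvectors, a decoupling inequality for U-statistics, and separate large-deviation bounds for several pieces of a Gram matrix. It is more general than our Lemma~\ref{lem:var}: it allows very unequal word frequencies, weak signals, and $M$ as large as $Nn/\log^2 n$. None of these occurs in the setting of \eqref{old-rate}, and we take advantage of this.

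Fan, Ke and Shi \cite{FKS} recently attained the optimal integrated squared error for every $\beta$. They use a different estimator, a de-biased weighted kernel estimator, and analyze it through incomplete U-statistics together with an error bound for Topic-SCORE on a coarse partition. Their rate is faster than ours for $\beta>1$, but it does not imply a bound for TRACE.

Several of our ingredients are known. Step 3 is the simplex geometry of Ke and M.~Wang \cite{KW-svd}, which builds on Jin's SCORE \cite{Jin}. Removing self-pairs from a word co-occurrence matrix is standard \cite{Arora,TLD}, and the normalization in \cite{KW-entry} was designed to neutralize these pairs. Klopp et al.\ \cite{Klopp} apply matrix concentration word by word to the frequency matrix, which is linear in the words; we apply the Doob martingale to a quadratic statistic. Expanding an eigenvector in powers of the noise is the ``Neumann trick'' \cite{EBW,CCF}. In those works, the powers of a random noise matrix are controlled by moment calculations that rely on independent entries. Here only the first power needs a probabilistic estimate.

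\medskip
{\bf Paper Outline:} Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:discuss} discusses the scope of the method. All proofs are in the appendix.

\section{The TRACE Estimator}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix (for a vector, its largest absolute entry). The $e_j$ are standard basis vectors, a prime denotes transposition, and $\preceq$ is the semidefinite order.

\subsection{Topic Modeling on Hyperword Counts}

Let $1/\epsilon$ be an integer, and partition $\cZ$ into $M=\epsilon^{-d}$ cubes $\cR_1,\ldots,\cR_M$ of side $\epsilon$, called \emph{hyperwords}. Put $A_k^{\net}(m)=\int_{\cR_m}\cA_k$. Let $f_i(m)$ be the fraction of the points of document $i$ that lie in $\cR_m$, and set
\begin{equation}\label{def-T}
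F=[f_1,\ldots,f_n],\qquad T=\frac Mn\sum_{i=1}^n\frac{N}{N_i}\,\diag(f_i).
\end{equation}
Topic-SCORE \cite[Algorithm 1]{KW-entry} proceeds as follows. Rescaling $T$ does not affect its output, so $N$ need not be known.
\begin{enumerate}
\item {\it SVD}: Let $\xi_1,\ldots,\xi_K$ be the leading left singular vectors of $T^{-1/2}F$, with $\xi_1$ signed to have a nonnegative sum. Put $u_j=\sqrt M\,T^{1/2}\xi_j$ and $U=[u_1,\ldots,u_K]$.
\item {\it SCORE normalization}: Put $y_m=U'e_m/u_1(m)\in\mathbb{R}^K$. This is the vector of ratios $\xi_j(m)/\xi_1(m)$, with the leading $1$ retained.
\item {\it Vertex hunting}: From $y_1,\ldots,y_M$, estimate the vertices $\widehat V=[\hat v_1,\ldots,\hat v_K]$ of a simplex.
\item {\it Topic matrix estimation}: Let $\hat\pi_m$ be the positive part of $\widehat V^{-1}y_m$, scaled to sum to one. Let $\widehat A_k^{\net}$ be the vector $(u_1(m)\hat\pi_m(k))_{m\le M}$, scaled to sum to one.
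\end{enumerate}
As in \cite{KW-entry}, Step 3 may use any routine that is efficient in the following sense.

\begin{definition}\label{def:VH}
Let $V\in\mathbb{R}^{K\times K}$ have first row $(1,\ldots,1)$, with $\|V\|,\|V^{-1}\|\le C_0$. Let $\pi_1,\ldots,\pi_M$ be probability vectors that include $e_1,\ldots,e_K$, and suppose $\max_m\|y_m-V\pi_m\|\le\delta$. A vertex hunting routine is \emph{efficient} if, for all such inputs with $\delta\le c$, it returns $\widehat V$ with $\|\widehat V-V\|\le C\delta$ up to the order of the columns. Here $c,C>0$ depend only on $(K,C_0)$.
\end{definition}

The default routine in \cite{AGKL} is successive projection \cite{Araujo}. In each of $K$ rounds, it selects the $y_m$ farthest from the linear span of the points already selected. It is efficient by a result of Gillis and Vavasis \cite{GV}; Appendix~\ref{app:SPA} gives a short proof.

\medskip
{\bf Remark 1}: The implementation notes in \cite{AGKL} mention other pre-SVD normalizations. The theorem there is deduced from \cite{KW-entry}, so it concerns the normalization \eqref{def-T}, as does ours.

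\subsection{Estimation of Topic Densities}

Let the kernel $\cK$ be Lipschitz on some cube and zero outside it. Assume that $\int\cK=1$ and that all moments of $\cK$ of degrees $1,\ldots,\lfloor\beta\rfloor$ vanish, where $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. With $\cK_h(z)=h^{-d}\cK(z/h)$, the TRACE estimator is
\begin{equation}\label{def-hatA}
\widehat\cA_k(z_0)=\sum_{m=1}^M M\widehat A_k^{\net}(m)\int_{\cR_m}\cK_h(z-z_0)\,dz .
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

Throughout, $K$, $d$ and $\beta$ are fixed, and $n\to\infty$ with
\begin{equation}\label{regime}
N\ge\log^3 n,\qquad \log N=O(\log n).
\end{equation}
The three assumptions are those of \cite{AGKL}.

\begin{assumption}[Smoothness]\label{as1}
The derivatives of order $\lfloor\beta\rfloor$ of each $\cA_k$ are H\"older on $\cZ$, with exponent $\beta-\lfloor\beta\rfloor$ and constant $c_1$.
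\end{assumption}

\begin{assumption}[Anchor regions]\label{as2}
For each $k$, the set $\cS_k$ of points at which $\cA_k$ is the only nonzero density has volume at least $c_2>0$.
\end{assumption}

Define $\mathcal{H}=\sum_k\cA_k$, $\Sigma_W=n^{-1}\sum_i w_iw_i'$, and $\Sigma_{\cA}(k,\ell)=\int_{\cZ}\cA_k\cA_\ell/\mathcal{H}$.

\begin{assumption}\label{as3}
For positive constants $c_3,c_4,c_5$, we have $\mathcal{H}\ge c_3$ on $\cZ$ and $\lambda_{\min}(\Sigma_W)\ge c_4$, and all eigenvalues and all entries of $\Sigma_{\cA}$ are at least $c_5$.
\end{assumption}

The letters $c,C$ denote positive constants, which may change from line to line. They and the constants in $O(\cdot)$ do not depend on $n,N,\epsilon,h$ or the weights $w_i$. All statements are for sufficiently large $n$, and error bounds hold after relabeling the estimated topics.

\subsection{Error Rate for Estimating Topic Densities}

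Let $\widetilde\cA_k$ be given by \eqref{def-hatA} with $A_k^{\net}$ in place of $\widehat A_k^{\net}$. We first bound the deterministic part of the error.

\begin{lemma}[Bias]\label{lem:bias}
Under Assumption~\ref{as1}, if $\cK_h(\cdot-z_0)$ is supported in $\cZ$ and $z_0\in\cZ$, then
\[
|\widetilde\cA_k(z_0)-\cA_k(z_0)|\le C\bigl(h^\beta+\epsilon^{\beta\wedge1}\min\{1,\epsilon/h\}\bigr).
\]
\end{lemma}

The corresponding bound in \cite{AGKL} has $\epsilon/h^{d+1}$ in place of $\epsilon/h$. This is the source of our faster rate. The next lemma takes the place of the theorem imported from \cite{KW-entry}.

\begin{lemma}[Variance]\label{lem:var}
Suppose that \eqref{regime} and Assumptions~\ref{as1}--\ref{as3} hold, that $\epsilon\to0$, and that
\[
\eta:=\sqrt{\frac{M\log n}{Nn}}\le\epsilon^{\kappa}\qquad\text{for some constant }\kappa>0 .
\]
With probability $1-O(n^{-3})$, for all $k$,
\[
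\sup_{z_0}|\widehat\cA_k(z_0)-\widetilde\cA_k(z_0)|\le CM\|\widehat A_k^{\net}-A_k^{\net}\|_\infty\le C(\eta+\epsilon^{\beta\wedge2}).
\]
\end{lemma}

{\bf Remark 2}: The term $\epsilon^{\beta\wedge2}$ accounts for the possibility that no cube $\cR_m$ lies inside $\cS_k$. The proof in \cite{AGKL} infers such a cube from smoothness and positive volume. However, every closed set is the zero set of a smooth nonnegative function, so $\cS_k$ can be a Cantor set of positive volume. The extra term does not affect the final rate.

\medskip
Balancing the two lemmas gives the main result. Let $\cZ_{\delta_n}$ be the set of points of $\cZ$ at distance at least $\delta_n=1/\log n$ from its boundary.

\begin{theorem}\label{thm:UB}
Suppose that \eqref{regime} and Assumptions~\ref{as1}--\ref{as3} hold. Fix $0<\theta\le\min\{\beta,\frac{2\beta}{\beta+1}\}$, and take
\[
\epsilon\asymp\Bigl(\frac{\log n}{Nn}\Bigr)^{\frac1{2\theta+d}},\qquad h\asymp\epsilon^{\theta/\beta}.
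\]
With probability $1-O(n^{-3})$, for all $k$,
\[
\sup_{z_0\in\cZ_{\delta_n}}|\widehat\cA_k(z_0)-\cA_k(z_0)|\le C\Bigl(\frac{\log n}{Nn}\Bigr)^{\frac{\theta}{2\theta+d}} .
\]
\end{theorem}

Theorem 4.1 of \cite{AGKL} is the case $\theta=\beta\wedge1$ for $\beta<d+1$, and $\theta=2\beta/(\beta+d+1)$ for $\beta\ge d+1$. These values are admissible and give $\theta/(2\theta+d)=\theta_d^*(\beta)$. The resulting $(\epsilon,h)$ are the ones chosen in the proofs of \cite{AGKL}; the statement there prints the reciprocal of $\epsilon$. For $\beta>1$, the choice $\theta=2\beta/(\beta+1)$ gives the strictly larger exponent $2\beta/((4+d)\beta+d)$.

\subsection{Minimax Lower Bound and Rate Optimality}

Let $\Phi$ be the class of parameters that satisfy Assumptions~\ref{as1}--\ref{as3}. As in the proof of \cite[Theorem 4.2]{AGKL}, we take $c_1$ sufficiently large and $c_2,\ldots,c_5$ sufficiently small. Let $\mathcal{L}(\widehat\cA,\cA)$ be the minimum of $\sum_k\int_{\cZ}|\widehat\cA_k-\cA_k|$ over relabelings.

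\begin{theorem}\label{thm:LB}
Under \eqref{regime}, there is a constant $c>0$ such that
\[
\inf_{\widehat\cA}\ \sup_{\Phi}\ \PP\Bigl(\mathcal{L}(\widehat\cA,\cA)\ge c\,(Nn)^{-\frac{\beta}{2\beta+d}}\Bigr)\ge c .
\]
\end{theorem}

The exponents in the two theorems agree when $\beta\le1$. Our proof of Theorem~\ref{thm:LB} is the textbook argument also used in \cite{AGKL}. We only shorten the construction, by prescribing the zero sets of the densities instead of giving formulas for them.

\section{Discussion}\label{sec:discuss}

Two features of PPTM make the proof short. The densities are bounded and their sum is bounded below, so all hyperwords have comparable frequencies. In addition, the bias-variance trade-off makes the noise level a fixed power of the mesh size, so the Neumann series can be stopped after a bounded number of terms.

The second feature is essential to our argument, because its constants grow exponentially in the number of terms. We therefore do not recover the auxiliary variance bound of \cite{AGKL} when $M$ is within logarithmic factors of $Nn$, a range that their main theorem never uses. The martingale bounds in Lemma~\ref{lem:noise} only need $\eta\to0$, and may be useful there. We also do not know whether $2\beta/((4+d)\beta+d)$ is the best exponent that TRACE can attain for $\beta>1$.

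\appendix
\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $\Pi$ replace a function by its average on each cube, and put $g=\cK_h(\cdot-z_0)$. Then $\widetilde\cA_k(z_0)=\int g\,\Pi\cA_k$. Since $\Pi\cA_k-\cA_k$ integrates to zero on each cube,
\[
\widetilde\cA_k(z_0)-\cA_k(z_0)=\Bigl(\int g\cA_k-\cA_k(z_0)\Bigr)+\int(g-\Pi g)(\Pi\cA_k-\cA_k).
\]
The first term is $O(h^\beta)$, by Taylor's formula and the vanishing moments of $\cK$. In the second, $|\Pi\cA_k-\cA_k|\le C\epsilon^{\beta\wedge1}$ and $\|g-\Pi g\|_{L^1}\le2\|\cK\|_{L^1}$. Moreover, our kernel satisfies $\|\cK(\cdot+y)-\cK\|_{L^1}\le C\|y\|$, so
\[
\|g-\Pi g\|_{L^1}\le\epsilon^{-d}\int_{[-\epsilon,\epsilon]^d}\|g(\cdot+y)-g\|_{L^1}\,dy\le C\epsilon/h .
\]
These bounds give the claim. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Let $B(m,k)=MA_k^{\net}(m)$ be the average of $\cA_k$ over $\cR_m$. Then
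\begin{equation}\label{B1}
0\le B(m,k)\le C,\qquad \sum_kB(m,k)\ge c_3,\qquad \frac1M\sum_mB(m,k)=1 .
\end{equation}
The matrix $M^{-1}B'B$ is within $O(\epsilon^{\beta\wedge1})$ of $(\int\cA_k\cA_\ell)_{k,\ell}$. The latter dominates $c_3\Sigma_{\cA}$, both entry-wise and in the semidefinite order. Hence
\begin{equation}\label{B2}
\text{all entries and all eigenvalues of }M^{-1}B'B\text{ lie in }[c,C].
\end{equation}

By Chernoff's bound, all $N_i$ lie in $[N/2,2N]$ except with probability $2ne^{-N/8}=O(n^{-3})$. From now on we condition on such lengths. Put $x_{is}=e_m$ if $z_{is}\in\cR_m$. By \eqref{model}, these vectors are independent, with means $p_i=Bw_i/M$. Define the co-occurrence matrix
\begin{equation}\label{def-Q}
Q=\frac Mn\sum_i\frac1{N_i^2}\sum_{s\ne t}x_{is}x_{it}'=\frac MnFF'-\frac1NT .
\end{equation}
The second expression shows that $\xi_1,\ldots,\xi_K$ are the leading eigenvectors of $T^{-1/2}QT^{-1/2}$. The first shows that
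\[
Q_0:=\EE Q=\frac1MB\Sigma B',\qquad\text{where}\quad\Sigma=\frac1n\sum_i\Bigl(1-\frac1{N_i}\Bigr)w_iw_i' .
\]
The matrix $\Sigma$ has nonnegative entries, and $\frac{c_4}2I\preceq\Sigma\preceq I$. The diagonal entries of $T_0:=\EE T$ lie in $[c,C]$, by \eqref{B1} and the bound $n^{-1}\sum_iw_i(k)\ge\Sigma_W(k,k)\ge c_4$.

\bigskip
\noindent{\bf Step 1}: A martingale for the noise.

We use the matrix version of Freedman's inequality, due to Oliveira and Tropp, in the form of \cite[Theorem 1.2]{Tropp} applied to both signs. If $\Delta_j$ are symmetric $D\times D$ martingale differences with $\|\Delta_j\|\le a$, then for all $x,v>0$,
\begin{equation}\label{freedman}
\PP\Bigl(\Bigl\|\sum_j\Delta_j\Bigr\|\ge x\ \text{ and }\ \Bigl\|\sum_j\EE_{j-1}\Delta_j^2\Bigr\|\le v\Bigr)\le2D\exp\Bigl(-\frac{x^2/2}{v+ax/3}\Bigr).
\end{equation}
Put $\tau=M/(Nn)$, so that $\eta^2=\tau\log n$. Since $\eta\le1$, we have $\log M=O(\log n)$. Therefore, if $D\le M$ and both $a$ and $v$ are $O(\tau)$, taking $x=C\eta$ with a large $C$ makes the right side of \eqref{freedman} at most $M^{-1}n^{-3}$.

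\begin{lemma}\label{lem:noise}
Let $\Gamma=(Q-Q_0)T^{-1}$. With probability $1-O(n^{-3})$,
\[
cI\preceq T\preceq CI,\qquad\|\Gamma\|_\infty\le C,\qquad\|\Gamma\|\le C\eta,\qquad\|\Gamma B\|_\infty\le C\eta .
\]
\end{lemma}

\begin{proof}
Write $E=Q-Q_0$ and $\tau_i=M/(nN_i)\le2\tau$. The entry $T(m,m)$ is the sum of the independent variables $\tau_i(N/N_i)x_{is}(m)\in[0,4\tau]$, so its variance is at most $4\tau T_0(m,m)$. By \eqref{freedman} and a union bound, $\|T-T_0\|\le C\eta$ with probability $1-O(n^{-3})$. On this event, $cI\preceq T\preceq CI$ and
\begin{equation}\label{rowsum}
\frac Mn\sum_i\bigl(f_i(m)+p_i(m)\bigr)\le2T(m,m)+2T_0(m,m)\le C\qquad\text{for all }m .
\end{equation}
The matrices $Q$ and $Q_0$ have nonnegative entries, and the $m$th row sum of $Q+Q_0$ is at most the left side of \eqref{rowsum}. Thus $\|E\|_\infty\le C$.

Now reveal the $x_{is}$ in lexicographic order. Since $Q$ is affine in each of them, its Doob decomposition is $E=\sum_{i,s}\Delta_{is}$, where
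\[
\Delta_{is}=\tau_i(rq'+qr'),\qquad r=x_{is}-p_i,\qquad q=\frac1{N_i}\Bigl(\sum_{t<s}x_{it}+(N_i-s)p_i\Bigr).
\]
The vector $q$ is determined by the past, with $0\le q\le f_i+p_i$ and $\|q\|_1\le1$. By Cauchy--Schwarz, $qq'\preceq\diag(q)$. The vector $r$ is independent of the past, with $\|r\|_1\le2$ and $\EE rr'\preceq\diag(p_i)$.

Fix a deterministic vector $g$ with $\|g\|_\infty\le1$. Both $\|\Delta_{is}\|$ and $|e_m'\Delta_{is}g|$ are at most $8\tau$. Let $\EE_*$ denote expectation given the past. Using $(X+X')^2\preceq2(XX'+X'X)$ and its scalar analogue,
\begin{align*}
\EE_*\Delta_{is}^2&\preceq2\tau_i^2\bigl(\|q\|^2\,\EE rr'+\EE\|r\|^2\,qq'\bigr)\preceq2\tau_i^2\,\diag(p_i+q),\\
\EE_*(e_m'\Delta_{is}g)^2&\le2\tau_i^2\bigl((q'g)^2\,\EE r(m)^2+q(m)^2\,\EE(r'g)^2\bigr)\le2\tau_i^2\bigl(p_i(m)+q(m)\bigr).
\end{align*}
Whenever \eqref{rowsum} holds, both predictable variations are therefore at most
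\[
\max_m\sum_i2\tau_i^2N_i\bigl(2p_i(m)+f_i(m)\bigr)\le4\tau\max_m\frac Mn\sum_i\bigl(2p_i(m)+f_i(m)\bigr)\le C\tau .
\]
Apply \eqref{freedman} to $E$, and to $e_m'Eg$ for each $m$ and each of the $K$ columns $g$ of $T_0^{-1}B$, which are deterministic and have bounded entries. With probability $1-O(n^{-3})$, we obtain $\|E\|\le C\eta$ and $\|ET_0^{-1}B\|_\infty\le C\eta$. Finally, $\Gamma B=ET_0^{-1}B+E(T^{-1}-T_0^{-1})B$, and the last term has row-sum norm at most $C\eta\|E\|_\infty\|B\|_\infty\le C\eta$.
\end{proof}

The rest of the proof is deterministic and takes place on the event of Lemma~\ref{lem:noise}.

\bigskip
\noindent{\bf Step 2}: Iteration of the eigenvector equation.

\begin{lemma}\label{lem:eig}
There is a matrix $R=[b_1,\ldots,b_K]\in\mathbb{R}^{K\times K}$ such that
\[
\|U-BR\|_\infty\le C\eta,\qquad\|R\|,\ \|R^{-1}\|\le C,\qquad\min_kb_1(k)\ge c .
\]
\end{lemma}

\begin{proof}
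By \eqref{B2}, the matrix $T^{-1/2}Q_0T^{-1/2}$ has $K$ eigenvalues in $[c,C]$, and its others are zero. By Weyl's inequality, the $K$ leading eigenvalues $\lambda_j$ of $T^{-1/2}QT^{-1/2}$ also lie in $[c,C]$. The eigenvector equation $QT^{-1}u_j=\lambda_ju_j$ reads
\begin{equation}\label{fixed}
u_j=Bb_j+Hu_j,\qquad\text{where}\quad b_j=\frac{\Sigma B'T^{-1}u_j}{\lambda_jM},\quad H=\frac{\Gamma}{\lambda_j}.
\end{equation}
Both $\|u_j\|$ and $\|B\|$ are $O(\sqrt M)$, so $\|b_j\|\le C$. Take the constant $L=1+\lceil d/(2\kappa)\rceil$, for which $\eta^{L-1}\le\epsilon^{d/2}=M^{-1/2}$. Iterating \eqref{fixed} gives
\[
\|u_j-Bb_j\|_\infty\le\sum_{\ell=0}^{L-2}\|H\|_\infty^{\ell}\,\|HBb_j\|_\infty+\|H\|^L\|u_j\|\le C\eta+(C\eta)^L\sqrt M\le C\eta .
\]
This is the first claim. It implies $\|U-BR\|\le C\eta\sqrt M$. The smallest singular value of $U$ is at least $c\sqrt M$, so that of $R$ is at least $c$.

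For the last claim, suppose first that $\xi_1\ge0$. Then $b_1\ge0$ by its definition, and $\|b_1\|\ge c$. Inserting $u_1=Bb_1+O(\eta)$ into that definition gives
\[
\lambda_1b_1=\Sigma\,(M^{-1}B'T^{-1}B)\,b_1+O(\eta).
\]
Every entry of $\Sigma(M^{-1}B'T^{-1}B)$ is at least $c$, by \eqref{B2} and because $\Sigma$ is nonnegative with diagonal at least $c_4/2$. Hence all entries of $b_1$ are at least $c$. By \eqref{B1}, $u_1$ is then strictly positive.

It remains to see that $\xi_1\ge0$. If $\xi$ is any unit eigenvector for $\lambda_1$, then so is its entry-wise absolute value $|\xi|$, by the Rayleigh quotient and the nonnegativity of $Q$. The preceding argument applies to $|\xi|$ and shows that $\xi$ has no zero entry. An eigenspace of dimension two or more contains a unit vector with a zero entry. So $\lambda_1$ is simple, and $\xi_1=|\xi_1|$ by our sign convention.
\end{proof}

\noindent{\bf Step 3}: Recovery of the topic matrix.

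Write $b=b_1$ and $\delta=\eta+\epsilon^{\beta\wedge2}$. By \eqref{B1}, the entries of $Bb$ lie in $[c,C]$. Define
\[
V=R'\,\diag(b)^{-1},\qquad\pi_m(k)=\frac{B(m,k)\,b(k)}{(Bb)(m)} .
\]
Each $\pi_m$ is a probability vector, $V$ has first row $(1,\ldots,1)$, and $\|V\|,\|V^{-1}\|\le C$. By Lemma~\ref{lem:eig}, uniformly in $m$,
\[
y_m=\frac{U'e_m}{u_1(m)}=\frac{R'B'e_m}{(Bb)(m)}+O(\eta)=V\pi_m+O(\eta).
\]

By Assumption~\ref{as2}, $\cS_k$ contains an interior point $z^*$ of $\cZ$. Let $\cR_{m_k}$ be the cube that contains it. For $\ell\ne k$, the nonnegative function $\cA_\ell$ vanishes at $z^*$, and so does its gradient if $\beta>1$. Hence $B(m_k,\ell)\le C\epsilon^{\beta\wedge2}$ and $\pi_{m_k}=e_k+O(\delta)$. In particular, the $m_k$ are distinct. With each $\pi_{m_k}$ replaced by $e_k$, Definition~\ref{def:VH} applies at noise level $O(\delta)$. After relabeling, $\widehat V=V+O(\delta)$.

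It follows that $\widehat V^{-1}y_m=\pi_m+O(\delta)$. Since $\pi_m$ is a probability vector, taking positive parts and rescaling gives $\hat\pi_m=\pi_m+O(\delta)$. Therefore
\[
u_1(m)\hat\pi_m(k)=b(k)B(m,k)+O(\delta).
\]
By \eqref{B1}, the average of this quantity over $m$ is $b(k)+O(\delta)$. Dividing by the average yields $M\widehat A_k^{\net}(m)=B(m,k)+O(\delta)$, which is the second inequality of Lemma~\ref{lem:var}. The first follows from \eqref{def-hatA}, with constant $\|\cK\|_{L^1}$. \qed

\subsection{Proof of Theorem~\ref{thm:UB}}

The choice of $\epsilon$ gives $\eta\asymp\epsilon^\theta$, so Lemma~\ref{lem:var} applies with $\kappa=\theta/2$. Since $h=o(\delta_n)$, Lemma~\ref{lem:bias} applies at every point of $\cZ_{\delta_n}$. The total error is at most
\[
C\bigl(h^\beta+\epsilon^{1+(\beta\wedge1)}/h+\eta+\epsilon^{\beta\wedge2}\bigr).
\]
The condition on $\theta$ says that $\theta+\theta/\beta\le1+(\beta\wedge1)$, and it implies $\theta\le\beta\wedge2$. Thus all four terms are $O(\epsilon^\theta)$. \qed

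\subsection{Proof of Theorem~\ref{thm:LB}}

Choose disjoint closed cubes $I_0,\ldots,I_K\subset\cZ$. For $1\le k\le K$, let $\phi_k$ be a $C^\infty$ density on $\cZ$ whose zero set is $\bigcup_{\ell\notin\{0,k\}}I_\ell$. Let the $w_i$ cycle through $e_1,\ldots,e_K$. On $I_k$ only $\phi_k$ is nonzero, so these densities are linearly independent. They have no common zero, and all are positive on $I_0$. Hence Assumptions~\ref{as1}--\ref{as3} hold.

Split $I_0$ into $J$ cubes of side $\rho\asymp(Nn)^{-1/(2\beta+d)}$, with lower corners $z_j$. Fix a smooth $\psi\not\equiv0$ supported in $(0,1)^d$ with $\int\psi=0$. For a small constant $a>0$ and $\sigma\in\{0,1\}^J$, put
\[
\cA_1^\sigma(z)=\phi_1(z)+a\rho^\beta\sum_{j=1}^J\sigma_j\,\psi\Bigl(\frac{z-z_j}{\rho}\Bigr),\qquad\cA_k^\sigma=\phi_k\quad(k\ge2).
\]
The perturbation has integral zero, H\"older constant $O(a)$ and supremum $o(1)$. It is supported in $I_0$, where $\phi_1\ge c$. So all these parameters belong to $\Phi$. Let $P_\sigma$ be the law of the data. The lengths have the same law for every $\sigma$, so \eqref{model} and the inequality $\mathrm{KL}\le\chi^2$ give
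\[
\mathrm{KL}(P_\sigma,P_0)\le Nn\int_{I_0}\frac{(\cA_1^\sigma-\phi_1)^2}{\phi_1}\le Ca^2Nn\rho^{2\beta}\le Ca^2J .
\]

By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}, there are $\sigma^0=0,\sigma^1,\ldots,\sigma^S$ with $S\ge2^{J/8}$ and pairwise Hamming distances at least $J/8$. The corresponding parameters are at $\mathcal{L}$-distance at least $ca\rho^\beta$ from one another, since any nontrivial relabeling costs a constant on some $I_k$. Theorem 2.5 of \cite{Tsybakov} states that if $S+1\ge3$ parameters are pairwise at distance at least $2s$, and all divergences to $P_0$ are at most $\alpha\log S$ with $0<\alpha<1/8$, then every estimator has loss at least $s$, for one of these parameters, with probability at least
\[
\frac{\sqrt S}{1+\sqrt S}\Bigl(1-2\alpha-\sqrt{2\alpha/\log S}\Bigr).
\]
For small $a$ it applies with $\alpha=1/10$ and $s\asymp\rho^\beta$, which proves the theorem. \qed

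\subsection{Proof that Successive Projection Is Efficient}\label{app:SPA}

This is the strict convexity argument of \cite{GV}, without explicit constants. Work in the setting of Definition~\ref{def:VH}, with $V=[v_1,\ldots,v_K]$. Suppose inductively that the points selected so far are $v_k+O(\delta)$, one for each $k$ in a proper subset $J$ of $\{1,\ldots,K\}$. Let $P$ be the projection onto the orthogonal complement of $\{v_k:k\in J\}$. Since $V$ is well conditioned, the projection used in the next round is $P+O(\delta)$. Also, $\|Pv_k\|\ge c$ and $\|P(v_k-v_\ell)\|\ge c$ whenever $k\notin J$ and $\ell\ne k$.

Put $\mu=\max_k\|Pv_k\|^2\ge c$, and let the next selected point be $V\pi+O(\delta)$, where $\pi$ is one of the $\pi_m$. Every vertex is within $\delta$ of a data point, so $\|PV\pi\|^2\ge\mu-C\delta$. Hence
\[
\sum_k\pi(k)\bigl(\mu-\|Pv_k\|^2\bigr)+\sum_{k<\ell}\pi(k)\pi(\ell)\|P(v_k-v_\ell)\|^2=\mu-\|PV\pi\|^2\le C\delta .
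\]
All terms on the left are nonnegative. The first sum gives $\pi(k)=O(\delta)$ for $k\in J$. So the largest entry $\pi(k^*)\ge1/K$ has $k^*\notin J$. The second sum then gives $\pi(\ell)=O(\delta)$ for all $\ell\ne k^*$. The selected point is therefore $v_{k^*}+O(\delta)$, which completes the induction. \qed

\begin{thebibliography}{99}
\small

\bibitem{Araujo} M.~C.~U. Ara\'ujo, T.~C.~B. Saldanha, R.~K.~H. Galv\~ao, T.~Yoneyama, H.~C. Chame and V.~Visani (2001). The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. \emph{Chemometrics and Intelligent Laboratory Systems} 57.

\bibitem{Arora} S.~Arora, R.~Ge, Y.~Halpern, D.~Mimno, A.~Moitra, D.~Sontag, Y.~Wu and M.~Zhu (2013). A practical algorithm for topic modeling with provable guarantees. \emph{International Conference on Machine Learning}.

\bibitem{AGKL} M.~Austern, Y.~Guo, Z.~T. Ke and T.~Liu (2025). Poisson-process topic model for integrating knowledge from pre-trained language models. arXiv:2503.17809.

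\bibitem{CCF} Y.~Chen, C.~Cheng and J.~Fan (2021). Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. \emph{Annals of Statistics} 49. arXiv:1811.12804.

\bibitem{EBW} J.~Eldridge, M.~Belkin and Y.~Wang (2018). Unperturbed: Spectral analysis beyond Davis--Kahan. \emph{Algorithmic Learning Theory}. arXiv:1706.06516.

\bibitem{FKS} J.~Fan, Z.~T. Ke and Z.~Shi (2026). Optimal demixing of nonparametric densities. arXiv:2603.27457.

\bibitem{GV} N.~Gillis and S.~A. Vavasis (2014). Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 36.

\bibitem{Jin} J.~Jin (2015). Fast community detection by SCORE. \emph{Annals of Statistics} 43.

\bibitem{KW-entry} Z.~T. Ke and J.~Wang (2024). Entry-wise eigenvector analysis and improved rates for topic modeling on short documents. arXiv:2405.17806.

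\bibitem{KW-svd} Z.~T. Ke and M.~Wang (2024). Using SVD for topic modeling. \emph{Journal of the American Statistical Association} 119. arXiv:1704.07016.

\bibitem{Klopp} O.~Klopp, M.~Panov, S.~Sigalla and A.~B. Tsybakov (2023). Assigning topics to documents by successive projections. \emph{Annals of Statistics} 51. arXiv:2107.03684.

\bibitem{TLD} H.~Tran, Y.~Liu and C.~Donnat (2023). Sparse topic modeling via spectral decomposition and thresholding. arXiv:2310.06730.

\bibitem{Tropp} J.~A. Tropp (2011). Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability} 16. arXiv:1101.3039.

\bibitem{Tsybakov} A.~B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}
\end{document}
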